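\documentclass{lmcs}

\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\ATLs}{\mathrm{ATL}^{*}}
\newcommand{\CTLs}{\mathrm{CTL}^{*}}
\newcommand{\ATLsmp}{\mathrm{ATL}^{*}_{\mathsf{mp}}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\mpf}{\mathit{mp}}
\newcommand{\coal}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\PR}{\mathrm{pr}}
\newcommand{\FM}{\mathrm{fm}}
\newcommand{\Xop}{\mathbf{X}}
\newcommand{\Fop}{\mathbf{F}}
\newcommand{\Gop}{\mathbf{G}}
\newcommand{\Aop}{\mathbf{A}}
\newcommand{\Eop}{\mathbf{E}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Follow}{\mathit{Follow}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\live}{\mathit{live}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\snew}{\mathit{new}}
\newcommand{\scont}{\mathit{cont}}
\newcommand{\Win}{\mathit{Win}}
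\newcommand{\Cyc}{\mathit{Cyc}}
\newcommand{\menu}{\mathcal{L}}
\newcommand{\vecs}{\mathcal{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TwoExp}{2\textsc{Exptime}}

\begin{document}

\title[Satisfiability and Synthesis for ATL with Mean-Payoff
  Guarantees]{Satisfiability and Synthesis for Alternating-Time Temporal
  Logic with Mean-Payoff Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  The logic $\ATLsmp$, introduced by Najib, extends $\ATLs$ with modalities
  stating that one coalition strategy enforces both a temporal objective and
  a conjunction of lower bounds on mean payoffs. It has been studied as a
  language for verifying a given system. We ask whether a formula has a
  finite model. In the satisfiability problem the weights of the model are
  chosen freely, and in the synthesis problem they are determined by its
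  labels. We show that satisfiability is $\TwoExp$-complete in any number of
  dimensions, under both perfect-recall and finite-memory semantics.
  Synthesis is $\TwoExp$-complete under both semantics when each modality
  constrains at most one dimension. Beyond that case the semantics diverge.
  Our main result is that, under perfect recall, synthesis is decidable for
  the whole logic, by a non-elementary algorithm. Under finite-memory
  semantics, Hilbert's tenth problem over the rationals reduces to synthesis
  with two dimensions per modality, which is therefore undecidable by the
  recent negative solution of that problem.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A formula of $\ATLs$ \cite{AHK02} can be checked against a given multi-agent
system, or it can specify a system that is still to be built. The second use
rests on the satisfiability problem, which is $\TwoExp$-complete
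\cite{Sch08}. Najib \cite{Naj26} extends $\ATLs$ to the logic $\ATLsmp$ and
studies its model-checking problem. The modality $\coal{C}_{\Lambda}\psi$
says that a single strategy of $C$ enforces the temporal objective $\psi$ and
the mean-payoff bounds $\Lambda$. We ask whether systems can be constructed
from such formulae. For example,
\[
  \coal{\{1,2\}}_{\mpf_1\geq1\,\wedge\,\mpf_2\geq1}\Gop\Fop\mathit{serve}
  \;\wedge\;
  \coal{\emptyset}\Gop\neg
  \coal{\{2,3\}}_{\mpf_2\geq2\,\wedge\,\mpf_3\geq2}\Fop\Gop\neg\mathit{serve}
\]
asks for rules of interaction under which agents $1$ and $2$ can run a
service at a profit, while agents $2$ and $3$ are never able to secure a
payoff of $2$ each by shutting it down.

As in \cite{Naj26}, models are finite. If the weights are payments set by the
designer, the question is \emph{satisfiability}. If they are given costs and
rewards of events, we call it \emph{synthesis}.

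The method used for $\ATLs$ meets three obstacles. First, a formula may have
infinite models only. Second, a negated modality requires the cycles of an
unknown model to be separated from an orthant by an unknown hyperplane, which
is a non-linear condition. Third, under perfect recall a modality may hold in
a finite model only by virtue of an infinite-memory strategy, so its witness
cannot be recorded in the states of the model.

\paragraph{Contributions.}
We determine the decidability of both problems under perfect-recall and
finite-memory semantics; see \autoref{tab:main}.

\begin{enumerate}[(1)]
\item \emph{Certificates.} We characterise the existence of a model by
  conditions on the paths and cycles of a finite transducer
  (\autoref{thm:cert}). Infinite-memory witnesses are replaced by finite
  ones that an opponent may switch between finitely many modes.

\item \emph{Satisfiability.} The problem is $\TwoExp$-complete under both
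  semantics, with no restriction on the dimensions (\autoref{thm:sat}).

\item \emph{One-dimensional synthesis.} Synthesis is $\TwoExp$-complete under
  both semantics if each modality constrains at most one dimension
  (\autoref{thm:one}). Different modalities may use different dimensions.

\item \emph{Synthesis under perfect recall.} Synthesis is decidable for the
  whole logic (\autoref{thm:main}). This is our main result. We reduce it to
  a sentence that alternates between real vectors and orderings of $\QQ^{k}$
  and then asks for rational solutions of linear systems. We show that the
  sentences which arise can be decided.

\item \emph{Synthesis under finite memory.} With two dimensions per modality,
  synthesis is at least as hard as Hilbert's tenth problem over $\QQ$
  (\autoref{thm:hard}). Recent preprints prove that problem undecidable
  \cite{OAI26,BB26}.
\end{enumerate}

\begin{table}[!ht]
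  \centering
  \caption{Existence of a finite model; ``-c'' stands for ``-complete''. The
    undecidability entry relies on \cite{OAI26,BB26}.}
  \label{tab:main}
  \small
  \begin{tabular}{lccc}
    \toprule
    & Satisfiability & \multicolumn{2}{c}{Synthesis} \\
    \cmidrule(lr){2-2}\cmidrule(lr){3-4}
    Semantics & all constraints & one-dimensional & all constraints \\
    \midrule
    Perfect recall & $\TwoExp$-c & $\TwoExp$-c & decidable \\
    Finite memory & $\TwoExp$-c & $\TwoExp$-c & undecidable \\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Related work.}
Bohy et al.\ \cite{BBFR13} study synthesis from $\LTL$ with mean-payoff
thresholds, and the associated multi-dimensional games are solved in
\cite{CRR14,CJLS17}. There, one conjunction of bounds is imposed on all
executions. Velner allows Boolean combinations of mean-payoff conditions on
all plays of a game. He relates finite-memory synthesis to Hilbert's tenth
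problem over $\QQ$ \cite{Vel14} and proves undecidability for unrestricted
strategies \cite{Vel15}. Our hardness proof adapts the idea of \cite{Vel14}.
None of these specifications has nested or negated strategic quantifiers, and
we know of no earlier work on satisfiability or synthesis for $\ATLsmp$.

Several of our tools are borrowed. Schewe \cite{Sch08} keeps witnesses apart
by distinguishing their first move from their later moves. The voting
construction follows Goranko and van Drimmelen \cite{GvD06}, and Bloem et
al.\ \cite{BSK17} reduce $\CTLs$ synthesis to linear time. We combine modes by
Blackwell's approachability argument \cite{Bla56}. An opponent who chooses
orderings appears in the perfect half space games of \cite{CJLS17}.

\section{A motivating example}\label{sec:example}

Write $\Aop$ for $\coal{\emptyset}$ and $\Eop$ for the modality of the grand
coalition.

\begin{exa}[Deterrence with forgiveness]\label{exa:deter}
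  A platform has one user, who can misbehave at any time; this is recorded by
  $p$. The user must always be able to recover a long-run reward of $1$, but
  misbehaving infinitely often must result in a loss:
  \[
    \Aop\Gop\bigl(\Eop\Fop p\wedge\Eop_{\mpf_1\geq1}\top\bigr)
    \;\wedge\;\neg\Eop_{\mpf_1\geq0}\Gop\Fop p .
  \]
\end{exa}

The formula holds on the infinite binary tree whose right children are
labelled $p$. Give weight $-1$ to a node of depth $n$ if $p$ occurs on its
branch at a depth in $[n/3,n]$, and weight $1$ otherwise. Paths with finitely
many $p$ have mean payoff $1$, and all others have mean payoff at most $-1/3$.

There is no finite model, whatever the weights. A bottom strongly connected
component would contain a $p$-state and a cycle of mean at least $1$. Repeating
that cycle many times between visits to $p$ gives a periodic play with
non-negative mean payoff. A decision procedure must therefore control which
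cycles can be strongly connected to one another.

\section{Models and logic}\label{sec:model}

\subsection{The logic and its decision problems}

We recall the definitions of \cite{Naj26}. A \emph{weighted concurrent game
structure} (WCGS) $\game$ has a finite non-empty set $N$ of agents and finitely
many states, one of them initial. At each state every agent has a finite
non-empty set of actions, and each action profile determines a successor. A
state $s$ has a label $\mathit{lab}(s)\subseteq\AP$ and a weight
$w(s)\in\ZZ^{d}$. The mean payoff $\mpf_j$ of a play is the limit inferior of
the averages of $w_j$. A strategy maps histories of states to available
actions. It has \emph{finite memory} if a finite transducer computes it.

A \emph{constraint} $\Lambda$ is a conjunction of bounds $\mpf_j\geq q$ with
$q\in\QQ$, the empty conjunction being $\top$. It is \emph{one-dimensional} if
it mentions at most one dimension. Formulae of $\ATLsmp$ are Boolean
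combinations of propositions and \emph{strategic formulae}
$\coal{C}_{\Lambda}\psi$, where $C\subseteq N$ and $\psi$ is an $\LTL$ formula
over formulae of $\ATLsmp$. A strategic formula holds at $s$ if $C$ has a
strategy all of whose outcomes from $s$ satisfy $\psi$ and $\Lambda$. Under
\emph{perfect-recall semantics} ($\kappa=\PR$) this strategy is arbitrary.
Under \emph{finite-memory semantics} ($\kappa=\FM$) it must have finite memory,
and it is then immaterial whether the opponents are restricted too
\cite[Section~4]{Naj26}. A \emph{model} of $\varphi$ is a WCGS whose initial
state satisfies $\varphi$.

\begin{defi}
  \emph{Satisfiability} asks, given $N$ and $\varphi$, whether $\varphi$ has a
  model with agents $N$. \emph{Synthesis} asks, given also
  $\omega:\AP\to\ZZ^{d}$, whether it has such a model with
  $w(s)=\sum_{p\in\mathit{lab}(s)}\omega(p)$ for all $s$. Numbers are written
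  in binary.
\end{defi}

Fix $\varphi$ and let $B$ be the set of its strategic subformulae. We write
$\chi\in B$ as $\coal{C_\chi}_{\Lambda_\chi}\psi_\chi$ and read $\psi_\chi$ as
an $\LTL$ formula over $\AP\cup B$. Keep only the strongest bound on each
dimension in $\Lambda_\chi$. For a weight vector $x$, let $u_\chi(x)$ have one
coordinate $bx_j-a$ for each bound $\mpf_j\geq a/b$, where $b>0$. If
$\Lambda_\chi=\top$, it has a single coordinate equal to $0$. We apply $u_\chi$
to states through their weights. Then $\Lambda_\chi$ is the condition
$\MP(u_\chi)$, where $\MP(u)$ says that every coordinate of $u$ has
non-negative mean payoff.

Given a WCGS labelled with the truth values of $B$, let $\Pi_\chi$ be the
following turn-based game. In each round player~$1$ chooses actions for
$C_\chi$, player~$2$ chooses the remaining actions, and a deterministic parity
automaton (DPA) for $\psi_\chi$ advances one step. Then $\chi$ holds at $s$ iff
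player~$1$ wins $\Par\wedge\MP(u_\chi)$ from $s$ with a strategy of class
$\kappa$ \cite[Section~4]{Naj26}. Here $\Par$ says that the least priority seen
infinitely often is even. An $\LTL$ formula has a DPA with doubly exponentially
many states and exponentially many priorities \cite{Pit07}.

\subsection{Cycles and games}

Graphs and games are finite and may have parallel edges. Weights and priorities
of vertices are moved to their outgoing edges, and we allow rational weights in
intermediate constructions. \emph{Paths} are infinite and start at the initial
vertex. Every path is a \emph{$\PR$-path}, and the ultimately periodic ones are
the \emph{$\FM$-paths}. The \emph{recurring set} of a path consists of the edges
it uses infinitely often. A \emph{cycle} $\gamma$ is a reachable non-empty
closed walk, not necessarily simple, and $u(\gamma)$ is its total weight. A
cycle, or a reachable strongly connected set of edges, is \emph{even} if its
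least priority is even. The cycles of a finite-memory strategy are those of the
graph obtained by fixing it in the product of the game with its memory.

A finite set $S\subseteq\QQ^{k}$ is \emph{$\PR$-separated} if some
$\nu\in\RR^{k}_{\geq0}$ satisfies $\nu\cdot x<0$ for all $x\in S$. It is
\emph{$\FM$-separated} if some $\nu\in\RR^{k}_{\geq0}$ satisfies
$\nu\cdot x\leq0$ for all $x\in S$, strictly for at least one. By Motzkin's
transposition theorem \cite{Sch86}, $S$ is not $\PR$-separated iff some rational
convex combination of $S$ is $\geq0$. It is not $\FM$-separated iff there is such
a combination with all coefficients positive. The next lemma is standard; compare
\cite{VCDHRR15}.

\begin{lem}\label{lem:cycles}
  Let $Z$ be a reachable strongly connected set of edges.
  \begin{enumerate}[\em(1)]
  \item If the weights of the simple cycles of $Z$ are $\kappa$-separated, then
    no $\kappa$-path with recurring set $Z$ satisfies $\MP(u)$.
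  \item If finitely many cycles together use exactly the edges of $Z$, and their
    weights are not $\kappa$-separated, then some $\kappa$-path with recurring
    set $Z$ satisfies $\MP(u)$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (1) Let $\nu$ be a separating vector. A finite walk in $Z$ splits into simple
  cycles and a bounded remainder. For $\kappa=\PR$ the averages of $\nu\cdot u$
  therefore have negative limit superior, which excludes $\MP(u)$. For
  $\kappa=\FM$ the loop of the path uses every edge of $Z$. Removing from its
  multiset of edges a simple cycle with $\nu\cdot u<0$ leaves a sum of simple
  cycles, so the loop has $\nu\cdot u<0$.

  (2) Take integers $\alpha_\gamma\geq0$, not all zero, with
  $\sum\alpha_\gamma u(\gamma)\geq0$. For $\kappa=\FM$ they can all be positive,
  and we repeat an Euler tour of the multigraph $\sum\alpha_\gamma\gamma$. For
  $\kappa=\PR$, in stage $n$ follow a fixed tour of $Z$ and insert
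  $n\alpha_\gamma$ copies of each $\gamma$. Stage $n$ has length $\Theta(n)$ and
  weight bounded below by a constant.
\end{proof}

\begin{lem}[Positional spoilers]\label{lem:spoil}
  If player~$1$ has no strategy of class $\kappa$ winning $\Par\wedge\MP(u)$,
  then player~$2$ has a positional strategy under which no $\kappa$-path
  satisfies $\Par\wedge\MP(u)$.
\end{lem}

\begin{proof}
  Both $\Par$ and $\MP(u)$ are prefix-independent and closed under interleaving
  two sequences, hence so is their conjunction. For every such objective on a
  finite arena, player~$2$ wins positionally wherever player~$1$ does not win
  \cite{Kop06}. This settles $\kappa=\PR$. In a multi-dimensional energy parity
  game with arbitrary initial credit, either player~$1$ wins with finite memory
  or player~$2$ wins positionally \cite[Lemma~1]{CRR14}. In the first case
  player~$1$ wins $\Par\wedge\MP(u)$. In the second no even cycle with $u\geq0$
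  remains. This settles $\kappa=\FM$.
\end{proof}

These two lemmas make model checking decidable under both semantics. The
multi-dimensional perfect-recall case is listed as open in \cite{Naj26}. It
follows directly from \cite{Kop06}, and we do not count it as a contribution.

A \emph{cone} is a subset of $\QQ^{k}$ closed under addition and positive
rational multiples. A \emph{cycle condition} $(F,u,K)$ consists of a set of
edges, a weight function and a cone. A cycle satisfies it if it leaves $F$ or has
$u(\gamma)\in K$. Given a parity game with finitely many cycle conditions, a cycle
is \emph{good} if it is even and satisfies all of them.

\begin{lem}\label{lem:cones}
  Exactly one of the following holds: player~$1$ has a finite-memory strategy all
  of whose cycles are good, or player~$2$ has a positional strategy with no good
  cycle.
\end{lem}

\begin{proof}
  Playing the two strategies against each other shows that they cannot both
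  exist. Suppose that every positional strategy $\tau$ of player~$2$ has a good
  cycle $\gamma_\tau$. For a condition $(F,u,K)$, take the edge-count vectors of
  those $\gamma_\tau$ that stay in $F$. Their non-negative combinations form a
  polyhedral cone $\{x:Ax\geq0\}$ with $A$ an integer matrix. Introduce new weight
  dimensions, one for each row of $A$. An edge in $F$ receives its column of $A$,
  and every other edge receives a large constant in all these dimensions.

  Do this for every condition. If the constant is large enough, each
  $\gamma_\tau$ has non-negative new weight. By \autoref{lem:spoil}, player~$1$ has
  a finite-memory strategy whose cycles are all even and of non-negative new
  weight. If such a cycle stays in $F$, its edge-count vector is a non-zero
  non-negative rational combination of those of good cycles in $F$. Hence its
  $u$-weight lies in $K$.
\end{proof}

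Finally we use latest appearance records \cite{GH82}. Keep finitely many items in
a list. In each round some items are \emph{released} and moved to the end, and the
order is otherwise preserved. An item is \emph{disturbed} in a round if it or an
item before it is released.

\begin{lem}\label{lem:lar}
  An item released finitely often is disturbed finitely often. There are
  infinitely many rounds in which all items released infinitely often are
  disturbed.
\end{lem}

\begin{proof}
  After its last release an item never moves backwards, and it moves forwards
  whenever it is disturbed. For the second claim, consider at any time the first
  of the items released infinitely often. It stays first among them until its
  next release, which disturbs them all.
\end{proof}

\section{Reduction to linear time}\label{sec:cert}

\subsection{Switching strategies}

An \emph{ordering} of $\QQ^{k}$ is a total order $\succeq$ that is compatible
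with addition and satisfies $x\succeq0$ whenever $x\geq0$. A \emph{menu} is a
finite set $\menu$ of cones such that, for every ordering, some $L\in\menu$ is
contained in $\{x:x\succeq0\}$. In the \emph{switching version} of a game,
player~$2$ gives a signal before each move: either \emph{keep}, or \emph{select}
$L$ for some $L\in\menu$. The \emph{current cone} is the one selected last, and is
a given member of $\menu$ at the start.

\begin{lem}[Switching]\label{lem:switch}
  For every parity game with weights $u$ there is a menu with the following
  property. From each vertex where player~$1$ wins $\Par\wedge\MP(u)$, and for each
  initial cone, player~$1$ has a finite-memory strategy in the switching version
  such that
  \begin{enumerate}[\em(1)]
  \item every play with infinitely many selections satisfies $\Par$;
  \item every cycle without selections has its weight in the current cone.
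  \end{enumerate}
  If $u$ is scalar, the menu can be $\{\QQ_{\geq0}\}$.
\end{lem}

\begin{proof}
  Let $L_\succeq$ consist of the non-negative combinations of those weights of
  simple cycles, anywhere in the game, that are $\succeq0$. There are finitely
  many such cones, and they form a menu. If $u$ is scalar there is only one
  ordering, and its cone can be enlarged to $\QQ_{\geq0}$.

  Record in each vertex the current cone and the least priority since the last
  selection. Give each selection the recorded priority, and give all other edges a
  large even priority. The new parity condition expresses~(1), and (2) is a finite
  set of cycle conditions. By \autoref{lem:cones} it suffices to find a good cycle
  against each positional strategy of player~$2$.

  Let $Z$ be the recurring set of the play in which player~$1$ answers with a
  strategy winning $\Par\wedge\MP(u)$. If $Z$ contains a selection, a tour of $Z$ is
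  good. Otherwise the recorded data are constant on $Z$, so the simple cycles of
  $Z$ correspond to simple cycles of the original game. Let $L_\succeq$ be the
  current cone. By \autoref{lem:cycles}, some rational convex combination of their
  weights is $\geq0$, and hence $\succeq0$. One of these cycles therefore has weight
  $\succeq0$. That weight lies in $L_\succeq$, and the cycle is good.
\end{proof}

\subsection{Certificates}

Each $\chi\in B$ gives two \emph{obligations}: $\chi^{+}$, which stands for the
formula $\chi$, and $\chi^{-}$, which stands for $\neg\chi$. We call $\chi^{+}$
\emph{universal} if $C_\chi=\emptyset$, and $\chi^{-}$ \emph{universal} if
$C_\chi=N$. An \emph{input} makes some non-universal obligations \emph{active} and
gives each of them one status, $\snew$ or $\scont$, subject to two rules.
\begin{itemize}
\item The coalitions of the active positive obligations are pairwise disjoint.
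\item At most one negative obligation $\chi^{-}$ is active, and then $C_\chi$
  contains all those coalitions.
\end{itemize}
A universal obligation has both statuses in every input.

A \emph{machine} is a finite Moore machine that reads inputs. Each state is
reachable and has a weight vector and an output contained in $\AP\cup B$. We view a
machine as a graph with one edge for each state and input. A \emph{switching}
machine has a menu $\menu_\chi$ for every $\chi$ with $C_\chi\neq\emptyset$, and its
inputs also contain a signal for each such $\chi$. The proposition $\tick_\chi$
says that this signal is a selection. A \emph{plain} machine has no signals. If
$\chi$ has no signals, its current cone is always the non-negative orthant.

For an obligation $\alpha$ and for $\chi\in B$, put
\[
  \Follow_\alpha=\alpha\wedge\snew_\alpha\wedge\Xop\Gop\,\scont_\alpha,
  \qquad
  \Bad_\chi=\Fop(\Follow_{\chi^{-}}\wedge\psi_\chi).
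\]
Let $\live_\chi$ hold in round $t$ if $\chi\wedge\snew_{\chi^{+}}$ held in some
round $t'<t$ and $\scont_{\chi^{+}}$ holds in rounds $t'+1,\dots,t$. Thus
$\Fop\Gop\,\live_\chi$ is equivalent to $\Fop\,\Follow_{\chi^{+}}$. By taking
products, we assume that a state records the current cones, the bit needed to
evaluate each $\live_\chi$, and the state of a DPA for each $\Bad_\chi$. We say
\emph{$\chi$-even} for even with respect to that DPA.

\begin{defi}\label{def:cert}
  A machine is a \emph{$\kappa$-certificate} if the following hold for all
  $\chi\in B$.
  \begin{enumerate}[(C1)]
  \item The first output satisfies $\varphi$, read as a Boolean formula over
    $\AP\cup B$. Every path satisfies
    $\Gop((\Follow_{\chi^{+}}\wedge\Gop\Fop\,\tick_\chi)\to\psi_\chi)$, where
    $\Gop\Fop\,\tick_\chi$ is omitted if $\chi$ has no signals.
  \item If $\live_\chi$ holds throughout a cycle $\gamma$ that has no selection for
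    $\chi$, then $u_\chi(\gamma)$ lies in the current cone of $\chi$.
  \item No $\kappa$-path satisfies $\Bad_\chi\wedge\MP(u_\chi)$.
  \end{enumerate}
\end{defi}

By \autoref{lem:cycles}, (C3) says that in every $\chi$-even set the
$u_\chi$-weights of the simple cycles are $\kappa$-separated. Two $\chi$-even sets
with a common vertex have a $\chi$-even union, so the \emph{maximal} $\chi$-even sets
are vertex-disjoint.

\begin{thm}[Certificates]\label{thm:cert}
  The formula $\varphi$ has
  \begin{enumerate}[\em(1)]
  \item a model under finite-memory semantics iff it has a plain
    $\FM$-certificate;
  \item a model under perfect recall iff it has a switching $\PR$-certificate;
  \item a model under perfect recall in which every true $\chi\in B$ has a
    finite-memory witness iff it has a plain $\PR$-certificate.
  \end{enumerate}
  The same holds if the weights on both sides must be given by $\omega$. If all
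  constraints are one-dimensional, the menus in \emph{(2)} can be
  $\{\QQ_{\geq0}\}$.
\end{thm}

\begin{proof}
  \emph{From a model to a certificate.} For each state $s$ and each obligation true
  at $s$, fix a finite-memory \emph{witness} in $\Pi_\chi$. For $\chi^{-}$ take the
  spoiler of \autoref{lem:spoil}. For $\chi^{+}$ take a winning strategy, or the
  strategy of \autoref{lem:switch} if $\chi$ has signals. For a universal obligation
  the relevant player has no choices, so every play is consistent with the witness.

  The machine stores a state $s$ of the model and outputs its label, its weight and
  the members of $B$ true there. It runs at most one witness for each non-universal
  $\alpha$. That witness is started afresh if $\alpha$ is true and has status
  $\snew$, is continued if $\alpha$ has status $\scont$, and is discarded otherwise.
  It receives the current cone and the signals, if there are any. The positive
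  witnesses prescribe actions for disjoint coalitions. If a witness for $\chi^{-}$
  is running, these coalitions lie in $C_\chi$. We then extend their actions to
  $C_\chi$ and let that witness respond. All unspecified actions are fixed defaults.
  The resulting profile determines the next state.

  A suffix satisfying $\Follow_\alpha$ is consistent with a witness for $\alpha$,
  which gives (C1) and (C3). If $C_\chi\neq\emptyset$, a cycle on which $\live_\chi$
  holds is a cycle of one witness. If $C_\chi=\emptyset$, it projects to a cycle
  reachable from a state satisfying $\chi$. Either way (C2) follows.

  \emph{From a certificate to a model.} Keep the states, weights and $\AP$-labels of
  the machine. A \emph{request} consists of a non-universal obligation, a status and,
  for $\chi^{+}$, a signal if $\chi$ has signals. Number the negative requests
  $1,\dots,m$. An action consists of a vote for at most one positive request and a
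  residue modulo $m+1$. A positive request for $\chi^{+}$ is granted if all of
  $C_\chi$ vote for it. The negative request whose number is the sum of the residues,
  if there is one, is granted if its coalition contains those of all granted
  positive requests. The granted requests form an input, with \emph{keep} as the
  default signal, and this input determines the transition.

  The coalition $C_\chi$ can force any request for $\chi^{+}$. Against a given joint
  action of $C_\chi\neq N$, the other agents can force any request for $\chi^{-}$, by
  abstaining and adjusting one residue. We show by induction on $\chi$ that $\chi$
  holds exactly at the states that output it. Since every state is reachable,
  (C1)--(C3) apply to the plays from any state.

  Suppose that $s$ does not output $\chi$. Against any strategy of $C_\chi$ the other
  agents can force $\Follow_{\chi^{-}}$. If that strategy has finite memory, so does
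  the response, and the resulting path is ultimately periodic. By (C3) the outcome
  violates $\psi_\chi\wedge\Lambda_\chi$.

  Suppose that $s$ outputs $\chi$. Then $C_\chi$ forces $\Follow_{\chi^{+}}$ with
  finite memory. If $\chi$ has no signals, (C1) gives $\psi_\chi$, and (C2) gives
  $\Lambda_\chi$ by decomposition into cycles. Otherwise the coalition plays in
  phases, the $n$-th of length $n$. Let $z_n$ be the $u_\chi$-weight accumulated
  before phase $n$, and let $\lambda_n=\max(-z_n,0)$ componentwise. Comparing first
  $\lambda_n\cdot x$ and then the coordinates of $x$ defines an ordering. Hence some
  $L\in\menu_\chi$ satisfies $\lambda_n\cdot x\geq0$ for all $x\in L$. The coalition
  selects $L$ at the start of the phase and then keeps it.

  There are infinitely many selections, so $\psi_\chi$ holds. By (C2), the weight
  $y_n$ of phase $n$ is a sum of elements of $L$ and a bounded remainder. So for a
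  constant $c$ we have $\lambda_n\cdot y_n\geq-c\|\lambda_n\|$, $\|y_n\|\leq cn$ and
  $\|\lambda_n\|\leq cn^{2}$. As $\|\lambda_n\|$ is the Euclidean distance from $z_n$
  to the non-negative orthant,
  \[
    \|\lambda_{n+1}\|^{2}\leq\|\lambda_n-y_n\|^{2}
    \leq\|\lambda_n\|^{2}+3c^{2}n^{2}.
  \]
  Thus $\|\lambda_n\|=O(n^{3/2})$. Phase $n$ starts at time $\Theta(n^{2})$ and has
  length $n$, so $\MP(u_\chi)$ holds.
\end{proof}

\section{Satisfiability}\label{sec:sat}

When the weights are free, switching can be avoided.

\begin{lem}\label{lem:plain}
  Under either semantics $\kappa$, the formula $\varphi$ is satisfiable iff it has a
  plain $\kappa$-certificate with rational weights.
\end{lem}

\begin{proof}
  To make rational weights integral, store the fractional part of the accumulated
  weight and emit the increments of its integer part. This needs finitely many
  states and preserves mean payoffs and the weights of cycles. By
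  \autoref{thm:cert}, it remains to turn a perfect-recall model into one with
  finite-memory witnesses.

  Add a small rational $\varepsilon>0$ to all weights, and argue by induction on
  $\chi$ that truth values are unchanged. If $\chi$ was false at $s$, take the
  spoiler of \autoref{lem:spoil}. In each even set of its graph the simple cycles are
  $\PR$-separated. These are finitely many open conditions, so $\chi$ stays false for
  small $\varepsilon$. If $\chi$ was true, then against each positional strategy there
  was an even set whose simple cycles had a convex combination $\geq0$. That
  combination is now positive in every coordinate, unless $u_\chi$ is identically
  zero. In both cases all its coefficients can be made positive. By
  Lemmas~\ref{lem:cycles} and~\ref{lem:spoil}, $\chi$ now has a finite-memory witness.
\end{proof}

The next step shows that it suffices to pay what the long-lived positive obligations
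demand. For $X\subseteq B$ and $M>0$, let $g_M(X)_j$ be the maximum of $-M$ and all
$q$ such that $\mpf_j\geq q$ occurs in $\Lambda_\chi$ for some $\chi\in X$. An
\emph{$M$-scheme} is a plain machine without weights that satisfies (C1) and carries
a set $X\subseteq B$ on each edge, such that for every path and every $\chi$:
\begin{enumerate}[(S1)]
\item if $\Fop\Gop\,\live_\chi$ holds, then eventually always $\chi\in X$;
\item if $\Bad_\chi$ holds, then
  $\{u_\chi(g_M(X)):X\text{ occurs infinitely often}\}$ is $\kappa$-separated.
\end{enumerate}

\begin{lem}\label{lem:scheme}
  One can compute a number $M_0$ of polynomial bit length such that $\varphi$ has a
  plain $\kappa$-certificate with rational weights iff it has an $M_0$-scheme.
\end{lem}

\begin{proof}
  Given an $M$-scheme, remember the set $X$ of the last edge and use $g_M(X)$ as the
  weight. Then (S1) gives (C2), and (S2) gives (C3).

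  Conversely, take a certificate with $n$ states, and let $M$ exceed the absolute
  values of its weights. Extend it by storing the last $n$ edges and a list of $B$,
  in which $\chi$ is released whenever $\live_\chi$ fails. Let $X_t$ consist of the
  formulae that are live in rounds $t-n+1,\dots,t$ and undisturbed in round $t$. By
  \autoref{lem:lar}, (S1) holds.

  Since (S2) is $\omega$-regular, it suffices to check it on an ultimately periodic
  path satisfying $\Bad_\chi$. Let $\gamma$ be the projection of its loop to the
  certificate; it is $\chi$-even. Any $n$ consecutive edges contain a cycle. So for
  each position $t$ of the loop there is a cycle $\gamma_t$, using only edges of
  $\gamma$, throughout which all members of $X_t$ are live. By \autoref{lem:lar}, for
  some $t$ all members of $X_t$ are live throughout $\gamma$, and for this $t$ we take
  $\gamma_t=\gamma$. By (C2) and the choice of $M$, the mean weight of $\gamma_t$ is at
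  least $g_M(X_t)$. Hence
  \[
    u_\chi(\gamma_t)/|\gamma_t|\;\geq\;u_\chi(g_M(X_t)).
  \]
  The cycles $\gamma_t$ together use exactly the edges of $\gamma$. By (C3) and
  \autoref{lem:cycles}(2), the vectors on the left are $\kappa$-separated. The same
  $\nu\geq0$ separates those on the right, which proves (S2).

  It remains to bound $M$. For a given family of sets $X$, separation means that one
  of finitely many systems $\nu\geq0$, $\nu\cdot u_\chi(g_M(X))\leq-c_X$ with
  $c_X\in\{0,1\}$ is feasible. Such a system is feasible iff it has a vertex. By
  Cramer's rule this depends only on the signs of determinants of order at most
  $|\varphi|+1$. Once $M$ exceeds the absolute values of all thresholds, these
  determinants are polynomials in $M$ whose coefficients have polynomial bit length.
  Cauchy's root bound gives an $M_0$ from which all their signs are constant. Thus
  (S2) is the same condition for all $M\geq M_0$.
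\end{proof}

\begin{thm}\label{thm:sat}
  Satisfiability for $\ATLsmp$ is $\TwoExp$-complete under both perfect-recall and
  finite-memory semantics.
\end{thm}

\begin{proof}
  \emph{Upper bound.} An $M_0$-scheme is a finite-memory winning strategy in the game
  where, in each round, player~$1$ chooses an output, player~$2$ chooses an input, and
  player~$1$ chooses $X$. Take the product with the bits for $\live_\chi$ and with DPAs
  for (C1), (S1) and each $\Bad_\chi$. These are $\LTL$ conditions of polynomial size.
  Colour each round by $X$ and the tuple of priorities. The objective is a Muller
  condition on exponentially many colours, and whether a set of colours is winning is
  decided by linear programming. A latest appearance record yields a parity game with
  doubly exponentially many vertices and exponentially many priorities. It is solvable
  in doubly exponential time, with positional strategies \cite{Zie98}.

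  \emph{Lower bound.} With one agent and only the constraint $\top$, both semantics
  give $\CTLs$. That logic has the finite model property \cite{ES84}, and its
  satisfiability problem is $\TwoExp$-hard \cite{VS85}.
\end{proof}

\section{Synthesis with one-dimensional constraints}\label{sec:one}

From now on the weight of a state is determined by its output through $\omega$.

\begin{thm}\label{thm:one}
  Synthesis for $\ATLsmp$ with one-dimensional constraints is $\TwoExp$-complete under
  both perfect-recall and finite-memory semantics.
\end{thm}

\begin{proof}
  The lower bound is that of \autoref{thm:sat}. For the upper bound we apply
  \autoref{thm:cert} with every cone equal to $\QQ_{\geq0}$. We claim that (C3) holds
  for $\chi$ iff the edges can be annotated with bits $\mathit{in}$ and $\mathit{mark}$
  such that:
  \begin{enumerate}[(a)]
  \item a cycle of $\mathit{in}$-edges with $m$ marked steps has
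    $u_\chi(\gamma)+m\leq0$;
  \item every path satisfies
    $\Bad_\chi\to(\Fop\Gop\,\mathit{in}\wedge\Gop\Fop\,\mathit{mark})$ and, if
    $\kappa=\PR$, also $\Fop\Gop\,\mathit{in}\to\Gop\Fop\,\mathit{mark}$.
  \end{enumerate}
  Given such bits, the loop of an ultimately periodic path satisfying $\Bad_\chi$ has
  negative weight. If $\kappa=\PR$, every cycle of $\mathit{in}$-edges has negative
  weight. So (C3) holds.

  Conversely, let the $\mathit{in}$-edges be those of the maximal $\chi$-even sets. A
  cycle of such edges lies in one of these sets, so by (C3) it has weight at most $0$.
  Let $h(s)$ be the largest weight of a finite, possibly empty, walk of
  $\mathit{in}$-edges ending at $s$. For an $\mathit{in}$-edge $e$ from $s$ to $s'$, the
  integer $u_\chi(e)+h(s)-h(s')$ is at most $0$. Mark $e$ if it is negative. Then (a)
  holds, and unmarked cycles of $\mathit{in}$-edges have weight $0$. Therefore every
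  $\chi$-even set contains a mark. If $\kappa=\PR$, so does every cycle of
  $\mathit{in}$-edges. This gives~(b).

  Annotated certificates are thus finite-memory strategies in a game where player~$1$
  chooses outputs and bits and player~$2$ chooses inputs. Conditions (C1) and (b) give a
  DPA of doubly exponential size with exponentially many priorities. Conditions (C2)
  and (a) give $2|B|$ cycle conditions $(F_i,u_i,\QQ_{\geq0})$.

  Introduce an energy dimension $i$ with weight $u_i$ on $F_i$ and $0$ elsewhere. After
  an edge outside $F_i$, let player~$1$ repeat a loop that adds $1$ to dimension $i$ and
  has an odd priority larger than all others. A finite-memory strategy winning this
  energy parity game leaves each loop, and so yields a strategy with only good cycles.
  Conversely, take a strategy with only good cycles, whose graph has $n$ vertices and
  weights bounded by $W$. Every finite walk inside $F_i$ has $u_i$-weight at least $-nW$.
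  Taking each loop $nW$ times therefore wins the energy parity game.

  An energy parity game with arbitrary initial credit, $V$ vertices, $k$ dimensions, $p$
  even priorities and weights bounded by $W\geq1$ is solvable in time
  $(VW)^{O((k+p)^{3}\log(k+p))}$ \cite[Corollary~V.5]{CJLS17}. Here this is doubly
  exponential.
\end{proof}

\section{Synthesis under perfect recall}\label{sec:main}

\begin{thm}\label{thm:main}
  Under perfect-recall semantics, synthesis for $\ATLsmp$ with arbitrary conjunctive
  constraints is decidable, and a model can be computed when one exists.
\end{thm}

A switching certificate depends on two kinds of unknown data: the menus, and the vectors
that separate its $\chi$-even sets. We have no bound on their number or their size. We
first let two players choose these data in a game, under a stack discipline. The stack
allows us to replace the choices by a bounded number of quantifiers. We then decide the
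resulting sentence.

\subsection{The stack game}

The players are \emph{Builder} (player~$1$) and \emph{Challenger} (player~$2$). For each
$\chi\in B$ there are two \emph{registers}. Challenger owns $c_\chi$, whose value is a
cone from a menu $\menu_\chi$. If $C_\chi=\emptyset$, this menu contains only the
non-negative orthant. Builder owns $b_\chi$, whose value comes from a finite non-empty
set $\vecs_\chi$ of non-negative real vectors. The registers are kept in a list, and a
prefix of the list is held on a stack together with its values. The stack is initially
empty. A round has four steps.
\begin{enumerate}[(1)]
\item Builder chooses an output, which determines the weights of the round.
\item The registers not on the stack are pushed in list order, and the owner of each
  chooses its value.
\item Challenger chooses the statuses of an input, and a bit $\tick_\chi$ for each
  $\chi$ with $C_\chi\neq\emptyset$.
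\item Builder releases any of his registers. The register $c_\chi$ is released if
  $\live_\chi$ fails or $\tick_\chi$ holds. All disturbed registers are popped, and the
  list is updated.
\end{enumerate}
The priorities come from a DPA for the following condition: (C1) holds, and whenever
$\Bad_\chi$ holds, $b_\chi$ is released finitely often. A cycle $\gamma$ is \emph{good} if
it is even and passes the \emph{test} of every register that is never popped along it.
The test is
\[
  u_\chi(\gamma)\in L\ \text{ for $c_\chi$ with value $L$},
  \qquad
  \nu\cdot u_\chi(\gamma)<0\ \text{ for $b_\chi$ with value $\nu$}.
\]
These tests are cycle conditions, so \autoref{lem:cones} applies. Builder \emph{wins} if
he has a finite-memory strategy with only good cycles.

\begin{lem}\label{lem:stack}
  There is a switching $\PR$-certificate iff Builder wins for some choice of the menus
  $\menu_\chi$ and the sets $\vecs_\chi$.
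\end{lem}

\begin{proof}
  Given a certificate, keep its menus and choose a separating vector $\nu_Z$ for each
  maximal $\chi$-even set $Z$. Builder simulates the certificate. He feeds it
  Challenger's statuses, and the signal \emph{select} $L$ in exactly those rounds in
  which $c_\chi$ is pushed with value $L$. When $b_\chi$ is pushed, he chooses $\nu_Z$ if
  the current state lies in $Z$, and $0$ if it lies in no such set. He releases $b_\chi$
  unless the edge taken belongs to a maximal $\chi$-even set.

  Infinitely many ticks cause infinitely many selections, and a path satisfying
  $\Bad_\chi$ eventually stays in one set $Z$. So every play satisfies the parity
  condition. A cycle that never pops $c_\chi$ passes its test by (C2). A cycle that never
  pops $b_\chi$ stays in one set $Z$. As these sets are vertex-disjoint, the simulation has
  been in $Z$ since $b_\chi$ was last pushed. Its value is therefore $\nu_Z$, and the test
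  is passed.

  Conversely, let a machine simulate a winning strategy of Builder and act as Challenger.
  It pushes the current cones, copies the statuses of the input, and ticks when the input
  selects. Then (C1) holds. Along a path that repeats a cycle as in (C2), $c_\chi$ is
  released finitely often. By \autoref{lem:lar} it is eventually never popped. It was
  pushed again after the last selection, so it holds the current cone, and its test
  gives (C2). Along a path satisfying $\Bad_\chi$, the register $b_\chi$ is likewise
  eventually never popped. Its final value separates the simple cycles of the recurring
  set, which gives (C3).
\end{proof}

\subsection{Eliminating the menus}

Erasing the register values leaves a finite graph of \emph{positions}, which does not
depend on $\menu_\chi$ or $\vecs_\chi$. A position $v$ determines the stack height $h(v)$.
Each push occurs at a \emph{push position}, which has one outgoing edge, and all other
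edges keep or shorten the stack. We take the vertices of the stack game to be all pairs
$(v,\sigma)$ with
\[
  \sigma=(v_1,a_1)\cdots(v_h,a_h),\qquad h=h(v),
\]
where $v_i$ is a push position of height $i-1$ and $a_i$ is a value for the register pushed
there. Recording the positions $v_i$ does not affect the winner. The entries never popped
along a cycle are exactly those of its shortest stack.

We now describe strategies of Challenger without mentioning values. A \emph{plan} $P$ of
height $h$ is defined by downward induction on $h\leq2|B|$. It consists of
\begin{itemize}
\item an outgoing edge for each non-push position of Challenger of height $h$;
\item for each push position $v$ of height $h$, a non-empty set $P(v)$ of plans of height
  $h+1$, which is a singleton if $v$ belongs to Challenger.
\end{itemize}
There are finitely many plans, and they can be listed.

Let $P=P_0$ have height $0$. A \emph{branch} of $P$ is a sequence
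$\pi=(v_1,P_1)\cdots(v_h,P_h)$ with $P_i\in P_{i-1}(v_i)$. The finite graph $H_P$ has as
vertices the pairs $(v,\pi)$ with $|\pi|=h(v)$. At a non-push position, Challenger follows
$P_{h(v)}$ and Builder may take any edge, and pops shorten $\pi$. At a push position $v$, any
pair $(v,P')$ with $P'\in P_{h(v)}(v)$ may be appended.

An \emph{ideal value} of $b_\chi$ is any non-negative real vector $\nu$, with the same test as
before. An ideal value of $c_\chi$ is an ordering $\succeq$, with the test
$u_\chi(\gamma)\succeq0$. If $C_\chi=\emptyset$, the only ideal value of $c_\chi$ is instead the
orthant. Let $\pi$ be a branch of length $h$, and let $\bar a$ give ideal values to its
registers. Let $\Cyc_\pi(\bar a)$ say that $H_P$ has an even cycle whose shortest branch is $\pi$
and which passes the tests of $\bar a$. Define
\begin{equation}\label{eq:win}
  \Win_\pi(\bar a)\;=\;\Cyc_\pi(\bar a)\;\vee\;
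  \bigvee_{v}\;Q_v\,a\bigwedge_{P'\in P_h(v)}\Win_{\pi(v,P')}(\bar a,a).
\end{equation}
Here $v$ ranges over the push positions of height $h$, and $a$ ranges over the ideal values of the
register pushed at $v$. The quantifier $Q_v$ is $\exists$ if $v$ belongs to Builder and $\forall$
otherwise. Write $\Win_P$ for the sentence associated with the empty branch of $P$.

Let $\Gamma$ be a finite set of cycles of the graphs $H_P$, and let $\vecs$ be a finite set of
vectors. Define $\Win^{\Gamma,\vecs}_\pi$ by restricting all cycles in \eqref{eq:win} to $\Gamma$
and all existentially quantified vectors to $\vecs$. This predicate is monotone in $\Gamma$ and
$\vecs$, and it implies $\Win_\pi$.

\begin{lem}[Finite witnesses]\label{lem:compact}
  If $\Win_\pi(\bar a)$ holds, then $\Win^{\Gamma,\vecs}_\pi(\bar a)$ holds for some finite $\Gamma$
  and $\vecs$. Consequently $\Win_\pi(\bar a)$ remains true under sufficiently small changes to the
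  vectors in $\bar a$.
\end{lem}

\begin{proof}
  We use downward induction on $|\pi|$. Only the quantification over orderings needs an argument. An
  ordering is determined by the set $\{x:x\succeq0\}$, and these sets form a closed, hence compact,
  subspace of $\{0,1\}^{\QQ^{k}}$. For each ordering the induction hypothesis supplies $\Gamma$ and
  $\vecs$. The restricted predicates depend on that ordering only through the signs of the vectors
  $u_\chi(\gamma)$ with $\gamma\in\Gamma$. So the same sets work on a neighbourhood of it. Take the
  union over a finite subcover.

  For the second claim, a small change to a vector preserves all the strict inequalities that it
  satisfies on the finite set $\Gamma$.
\end{proof}

\begin{prop}\label{prop:elim}
  Builder wins for some choice of $\menu_\chi$ and $\vecs_\chi$ iff $\Win_P$ holds for every plan $P$
  of height $0$.
\end{prop}

\begin{proof}
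  \emph{Suppose that some $\Win_P$ fails}, and fix any $\menu_\chi$ and $\vecs_\chi$. Challenger
  associates with the current stack a branch $\pi$ and ideal values $\bar a$ such that
  $\Win_\pi(\bar a)$ is false. At non-push positions he follows the last plan of $\pi$, or $P$ if $\pi$
  is empty. At his own push, \eqref{eq:win} gives an ideal value that keeps the predicate false. If it
  is an ordering, he pushes a cone of the menu contained in $\{x:x\succeq0\}$. When Builder pushes a
  vector at $v$, \eqref{eq:win} gives a plan $P'$ that keeps the predicate false for that vector. After
  a pop, Challenger truncates $\pi$ and $\bar a$.

  These choices can be fixed as functions of the stack, so the strategy is positional. A good cycle
  consistent with it would project to a cycle of $H_P$ witnessing $\Cyc_\pi(\bar a)$, where $\pi$ and
  $\bar a$ are associated with its shortest stack. This is impossible, so Builder does not win.

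  \emph{Suppose that every $\Win_P$ holds.} By \autoref{lem:compact}, choose $\Gamma$ and $\vecs$ such
  that every $\Win_P^{\Gamma,\vecs}$ holds. Let $\vecs_\chi$ consist of $0$ and the vectors of $\vecs$ of
  the appropriate dimension. For $C_\chi\neq\emptyset$ and an ordering $\succeq$, let $L_\succeq$ consist
  of the non-negative combinations of those $u_\chi(\gamma)$, $\gamma\in\Gamma$, that are $\succeq0$.
  These finitely many cones form the menu $\menu_\chi$. Assume that Builder does not win. By
  \autoref{lem:cones}, Challenger has a positional strategy $\tau$ with no good cycle.

  Assign a plan $P^{\sigma}$ to each stack $\sigma$, by downward induction on its height. At a non-push
  position $v$ it copies the choice of $\tau$ at $(v,\sigma)$. At a push position put
  \[
    P^{\sigma}(v)=\{P^{\sigma(v,a)}:a\text{ may be pushed at }(v,\sigma)\text{ under }\tau\}.
  \]
  Let $P$ be the plan of the empty stack. Call $\sigma$ \emph{consistent} if each of Challenger's entries
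  is the one that $\tau$ chooses on top of the preceding entries. A consistent stack determines a branch
  $\pi(\sigma)$ of $P$, formed by its push positions and the plans of its non-empty prefixes. Say that
  $\bar a$ \emph{represents} $\sigma$ if replacing each ordering $\succeq$ by $L_\succeq$ gives the values
  of $\sigma$. We show by downward induction that $\Win^{\Gamma,\vecs}_{\pi(\sigma)}(\bar a)$ is then false.

  Suppose first that some $\gamma\in\Gamma$ witnesses $\Cyc_{\pi(\sigma)}(\bar a)$. Take a finite walk in
  $H_P$ from the initial vertex to a vertex $(v,\pi(\sigma))$ of $\gamma$, and continue once around
  $\gamma$. We lift this walk to the stack game under $\tau$, keeping the branch of the actual stack equal
  to the branch in $H_P$. The pushes that are never undone build $\pi(\sigma)$ from the bottom up, and we
  give them the values of $\sigma$. This agrees with $\tau$ because $\sigma$ is consistent. At any other
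  push, the definition of the plans provides a value that is allowed by $\tau$ and has the required plan.
  The lift of $\gamma$ starts and ends at $(v,\sigma)$, has shortest stack $\sigma$, and has the same weights
  and priorities as $\gamma$. Since $\gamma\in\Gamma$, the test $u_\chi(\gamma)\succeq0$ implies
  $u_\chi(\gamma)\in L_\succeq$. So the lift is a good cycle, a contradiction.

  The other disjuncts of \eqref{eq:win} fail by the induction hypothesis. At a push of Challenger, take an
  ideal value representing the choice of $\tau$. At a push of Builder with $a\in\vecs$, take
  $P'=P^{\sigma(v,a)}$. For the empty stack we conclude that $\Win^{\Gamma,\vecs}_P$ is false, contrary to
  the choice of $\Gamma$ and $\vecs$.
\end{proof}

\subsection{Deciding the sentence}

The sentences $\Win_P$ are not sentences of real arithmetic, because a cycle has \emph{rational} edge
frequencies. For example, $x_1=\sqrt2\,x_2$ has positive real solutions but no positive rational ones. We deal
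with this by working at generic values of the real parameters.

All semialgebraic sets and varieties below are defined over $\QQ$. For $y\in\RR^{n}$, let $\deg y$ be the
transcendence degree of $\QQ(y)$ over $\QQ$. We use the following standard facts \cite{BPR06,BW93}.
\begin{itemize}
\item Projections and dimensions of semialgebraic sets are computable, and so is the set of points over which a
  fibre has a given dimension. A set with fibres of dimension at most $j$ over a base of dimension at most $k$
  has dimension at most $k+j$.
\item A semialgebraic set of dimension at most $k$ lies in a variety of dimension at most $k$. Such a variety, and
  the prime ideals of its $\QQ$-irreducible components, can be computed. In particular, all points of the set have
  $\deg y\leq k$.
\item If some coordinate projection of a set $U$ has non-empty interior in $\RR^{j}$, then for every $y$ there is
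  $z\in U$ with $\deg(y,z)\geq\deg y+j$. This holds because $\QQ(y)$ is countable. It applies to every fibre of
  dimension $j$ of a semialgebraic set.
\end{itemize}

\begin{defi}
  A set $S\subseteq\RR^{n}$ is \emph{tame} if there is an algorithm that, given $k$ and a semialgebraic
  $Y\subseteq\RR^{n}$ of dimension at most $k$, returns a semialgebraic subset of $S\cap Y$ containing every
  $y\in S\cap Y$ with $\deg y=k$.
\end{defi}

\begin{lem}\label{lem:tame}
  The following sets are tame, and their algorithms are obtained effectively from the data that define them.
  \begin{enumerate}[\em(1)]
  \item Semialgebraic sets, and finite unions and intersections of tame sets.
  \item $\{y:\exists x\in\QQ^{m}\ (\Phi(y)x=0\wedge\Psi(y)x>0)\}$, where $\Phi$ and $\Psi$ are matrices of
    polynomials over $\QQ$.
  \item $\{y:\exists z\in\RR^{m}\ (y,z)\in S\}$, where $S$ is tame and every non-empty fibre $S_y$ has non-empty
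    interior.
  \item $\{y:\forall z\in\RR^{m}\ (y,z)\in S\}$, where $S$ is tame.
  \end{enumerate}
\end{lem}

\begin{proof}
  Item (1) is immediate. For the others, call the set in question $T$ and fix $Y$ and $k$.

  (2) Enclose $Y$ in a variety of dimension at most $k$. For the prime ideal $\mathfrak p$ of each component, let
  $V_{\mathfrak p}$ consist of those $x\in\QQ^{m}$ for which all entries of $\Phi x$ lie in $\mathfrak p$. This is a
  rational subspace, computable from normal forms modulo a Gr\"obner basis. Return the union over $\mathfrak p$ of the
  sets
  \[
    \{y\in Y:\mathfrak p\text{ vanishes at }y,\text{ and }
      \Psi(y)x>0\text{ for some $x$ in the real span of }V_{\mathfrak p}\}.
  \]
  These sets lie in $T$, because $V_{\mathfrak p}$ is dense in its real span. Now let $y\in T\cap Y$ have $\deg y=k$. The
  rational polynomials vanishing at $y$ form a prime ideal of dimension $k$. It contains some $\mathfrak p$, of dimension
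  at most $k$, and so equals it. Every rational solution of $\Phi(y)x=0$ then lies in $V_{\mathfrak p}$, and $y$ is returned.

  (3) Run the algorithm for $S$ on $Y\times\RR^{m}$ and $k+m$, and project the result. If $y\in T\cap Y$ has $\deg y=k$, then
  $S_y$ contains a point $z$ with $\deg(y,z)=k+m$. So $y$ is returned.

  (4) For $j=m,m-1,\dots,-1$ we construct semialgebraic sets $Y_j\subseteq Y$ and $U_j\subseteq Y_j\times\RR^{m}$ such that:
  \begin{enumerate}[(i)]
  \item the fibres of $U_j$ have dimension at most $j$;
  \item $U_j$ contains every $(y,z)\notin S$ with $y\in Y_j$;
  \item $Y_j$ contains every $y\in T\cap Y$ with $\deg y=k$.
  \end{enumerate}
  Start with $Y_m=Y$ and $U_m=Y\times\RR^{m}$. For $j\geq0$, run the algorithm for $S$ on $U_j$ and $k+j$, and remove its
  result from $U_j$ to obtain $U'$. Let $Y_{j-1}$ consist of the points of $Y_j$ over which $U'$ has a fibre of dimension less
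  than $j$, where the empty set has dimension $-1$. Let $U_{j-1}$ be the part of $U'$ over $Y_{j-1}$. Properties (i) and (ii)
  are preserved.

  For (iii), suppose that a point $y$ with $\deg y=k$ is discarded. Its fibre in $U'$ has dimension $j$, so it contains a point
  $z$ with $\deg(y,z)=k+j$. The algorithm did not return $(y,z)$, so $(y,z)\notin S$ and $y\notin T$.

  At the end $U_{-1}$ is empty, and (ii) gives $Y_{-1}\subseteq T$. Return $Y_{-1}$.
\end{proof}

\begin{proof}[Proof of \autoref{thm:main}]
  By \autoref{thm:cert}, \autoref{lem:stack} and \autoref{prop:elim}, it suffices to decide the sentences $\Win_P$. Every total
  order on $\QQ^{k}$ compatible with addition is given by an invertible real matrix $R$, with $x\succeq0$ iff $Rx$ is
  lexicographically non-negative \cite{Rob85}. It is an ordering in our sense iff every column of $R$ is lexicographically
  positive. Ideal values are thus parametrised by semialgebraic sets, and we regard each $\Win_\pi$ as a set of tuples of such
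  parameters. We show that these sets are tame.

  By Euler's theorem, $\Cyc_\pi(\bar a)$ holds iff some even set $Z$ of edges of $H_P$, with shortest branch $\pi$, carries a
  circulation $x\in\QQ^{Z}$ with $x>0$ whose weights $\sum_e x_eu_\chi(e)$ pass the tests of $\bar a$. Split each lexicographic test
  according to its first non-zero coordinate, if any, and each orthant test according to its set of zero coordinates. Then
  $\Cyc_\pi$ is a finite union of sets as in \autoref{lem:tame}(2), intersected with the set of admissible parameters.

  Now apply downward induction to \eqref{eq:win}. Connectives are covered by \autoref{lem:tame}(1), and universal quantifiers over
  semialgebraic ranges by items (1) and~(4). By \autoref{lem:compact}, the vectors witnessing an existential quantifier form a
  relatively open subset of an orthant. This subset is empty or has non-empty interior, so item~(3) applies.

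  Hence $\Win_P$ is a tame subset of the one-point space $\RR^{0}$. Running its algorithm on $Y=\RR^{0}$ and $k=0$ decides it. If a
  model exists, we find one by enumerating structures and model checking them.
\end{proof}

The number of plans is a tower of exponentials whose height grows with $|B|$, so this algorithm is not elementary.

\section{Synthesis under finite memory}\label{sec:hard}

\autoref{lem:compact} uses the fact that $\PR$-separation is an open condition. In contrast, $\FM$-separation can force exact
equations between frequencies, as in \cite{Vel14}.

\begin{thm}\label{thm:hard}
  Deciding whether an integer polynomial has a rational zero reduces to synthesis under finite-memory semantics, with one agent and at
  most two dimensions in each constraint. The total number of dimensions is part of the input. Since the former problem is undecidable
  \emph{\cite{OAI26,BB26}}, so is the latter.
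\end{thm}

\begin{proof}
  Write each unknown as a difference of positive unknowns. Move the negative monomials to the other side, add $1$ to both sides, and name
  all subterms. This gives a system of equations $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$ in positive rationals $x_1,\dots,x_n$. Put
  $x_i=y_i/y_0=z_i/z_0$. We obtain the following equations in positive integers, the first for every $i$ and the others according to the
  three forms above:
  \[
    y_iz_0=y_0z_i,\qquad y_iz_0=y_0z_0,\qquad
    (y_i+y_j)z_0=y_0z_k,\qquad y_iz_j=y_kz_0 .
  \]
  Each is a pair of inequalities
  \begin{equation}\label{eq:ineq}
    f(y)\,g(z)\leq f'(y)\,g'(z),
  \end{equation}
  where $f,f',g,g'$ are non-zero linear forms with natural coefficients $f_i,f'_i,g_i,g'_i$.

  Let $\AP=\{a_0,\dots,a_n,b_0,\dots,b_n,\#\}$. For each inequality introduce two dimensions, with weights
  \[
    \omega(a_i)=(f_i,-f'_i),\qquad \omega(b_i)=(-g'_i,g_i),\qquad
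    \omega(\#)=(-1,-1),
  \]
  and let its constraint $\Lambda$ require both mean payoffs to be non-negative. Let $\mathit{one}$ say that exactly one proposition holds.
  Put $\theta_a=\Fop\Gop\bigvee_ia_i\wedge\bigwedge_i\Gop\Fop a_i$, define $\theta_b$ likewise, and take
  \[
    \varphi=\Aop\Gop(\mathit{one}\wedge\Eop\theta_a\wedge\Eop\theta_b)
    \wedge\bigwedge_\Lambda\neg\Eop_\Lambda\top .
  \]
  Under finite-memory semantics, $\neg\Eop_\Lambda\top$ says that no cycle is non-negative in both dimensions of $\Lambda$.

  Suppose that $\varphi$ has a model. A reachable bottom strongly connected component contains a cycle $\gamma_a$ labelled by exactly the
  propositions $a_i$, and a cycle $\gamma_b$ labelled by exactly the $b_i$. Let $y$ and $z$ count their labels. In the dimensions of
  \eqref{eq:ineq} their weights are $(f(y),-f'(y))$ and $(-g'(z),g(z))$. If \eqref{eq:ineq} fails, choose positive integers $m,m'$ with
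  $g'(z)/f(y)<m/m'<g(z)/f'(y)$. Then $m$ copies of $\gamma_a$ and $m'$ copies of $\gamma_b$ have positive total weight in both dimensions. A
  large multiple absorbs the cost of connecting the two cycles, contradicting $\neg\Eop_\Lambda\top$. So $(y,z)$ is a solution.

  Conversely, given a solution, take disjoint simple cycles $\gamma_a$ and $\gamma_b$ with label counts $y$ and $z$. Join them by a third
  simple cycle $\gamma_\#$ that passes through one state of each and otherwise through new states labelled $\#$. Make it long enough to have
  negative weight in every dimension. The agent chooses the successor. The first conjunct of $\varphi$ holds. For an inequality
  \eqref{eq:ineq}, put $\nu=(f'(y),f(y))$. Its inner products with the weights of $\gamma_a$, $\gamma_b$ and $\gamma_\#$ are respectively zero,
  non-positive and negative. So a cycle that uses $\gamma_\#$ has a negative coordinate. Every other cycle repeats $\gamma_a$ or $\gamma_b$, and
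  also has a negative coordinate.
\end{proof}

Under perfect recall this formula has no model with weights given by $\omega$. The agent can move between $\gamma_a$ and $\gamma_b$ ever more
rarely, so both inequalities of each equation would have to be strict.

\section{Concluding remarks}\label{sec:conclusion}

Mean-payoff guarantees do not raise the complexity of deciding whether an $\ATLs$ specification has a finite model, provided that the weights
are free (\autoref{thm:sat}) or each constraint is one-dimensional (\autoref{thm:one}). With prescribed weights and several dimensions, the
outcome depends on the memory of the agents. Synthesis is decidable if they have perfect recall (\autoref{thm:main}), and it encodes Hilbert's
tenth problem over $\QQ$ if they have finite memory (\autoref{thm:hard}).

We have not determined the complexity of multi-dimensional synthesis under perfect recall. It is $\TwoExp$-hard, and our upper bound is
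non-elementary. We have also not considered memoryless semantics or infinite models.

\begin{thebibliography}{VCDHRR15}

\bibitem[AHK02]{AHK02}
R.~Alur, T.~A. Henzinger, and O.~Kupferman. Alternating-time temporal logic.
\emph{J. ACM}, 49(5):672--713, 2002.

\bibitem[BB26]{BB26}
M.~Bhargava and A.~Burungale. A Diophantine definition of $\ZZ$ in $\QQ$.
Preprint, arXiv:2611.16130, 2026.

\bibitem[BBFR13]{BBFR13}
A.~Bohy, V.~Bruy\`ere, E.~Filiot, and J.-F. Raskin. Synthesis from LTL
specifications with mean-payoff objectives. In \emph{TACAS}, 2013.

\bibitem[Bla56]{Bla56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem[BPR06]{BPR06}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic
Geometry}. Springer, second edition, 2006.

\bibitem[BSK17]{BSK17}
R.~Bloem, S.~Schewe, and A.~Khalimov. CTL* synthesis via LTL synthesis.
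In \emph{SYNT}, 2017. arXiv:1711.10636.

\bibitem[BW93]{BW93}
T.~Becker and V.~Weispfenning. \emph{Gr\"obner Bases}. Springer, 1993.

\bibitem[CJLS17]{CJLS17}
T.~Colcombet, M.~Jurdzi\'nski, R.~Lazi\'c, and S.~Schmitz. Perfect half space
games. In \emph{LICS}, 2017.

\bibitem[CRR14]{CRR14}
K.~Chatterjee, M.~Randour, and J.-F. Raskin. Strategy synthesis for
multi-dimensional quantitative objectives. \emph{Acta Informatica},
51:129--163, 2014. arXiv:1201.5073.

\bibitem[ES84]{ES84}
E.~A. Emerson and A.~P. Sistla. Deciding full branching time logic.
\emph{Information and Control}, 61(3):175--201, 1984.

\bibitem[GH82]{GH82}
Y.~Gurevich and L.~Harrington. Trees, automata, and games. In \emph{STOC}, 1982.

\bibitem[GvD06]{GvD06}
V.~Goranko and G.~van Drimmelen. Complete axiomatization and decidability of
alternating-time temporal logic. \emph{Theoret. Comput. Sci.}, 353:93--117, 2006.

\bibitem[Kop06]{Kop06}
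E.~Kopczy\'nski. Half-positional determinacy of infinite games. In
\emph{ICALP}, 2006.

\bibitem[Naj26]{Naj26}
M.~Najib. Alternating-time temporal logic with mean-payoff guarantees.
Preprint, arXiv:2608.01499, 2026.

\bibitem[OAI26]{OAI26}
OpenAI. Hilbert's tenth problem over the rational numbers. Preprint,
\texttt{github.com/openai/math}, 2026.

\bibitem[Pit07]{Pit07}
N.~Piterman. From nondeterministic B\"uchi and Streett automata to
deterministic parity automata. \emph{Log. Methods Comput. Sci.}, 3(3), 2007.

\bibitem[Rob85]{Rob85}
L.~Robbiano. Term orderings on the polynomial ring. In \emph{EUROCAL}, 1985.

\bibitem[Sch86]{Sch86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Sch08]{Sch08}
S.~Schewe. ATL* satisfiability is 2EXPTIME-complete. In \emph{ICALP}, 2008.

\bibitem[VCDHRR15]{VCDHRR15}
Y.~Velner, K.~Chatterjee, L.~Doyen, T.~A. Henzinger, A.~Rabinovich, and
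J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games.
\emph{Inform. and Comput.}, 241:177--196, 2015.

\bibitem[Vel14]{Vel14}
Y.~Velner. Finite-memory strategy synthesis for robust multidimensional
mean-payoff objectives. In \emph{CSL-LICS}, 2014. arXiv:1209.1007.

\bibitem[Vel15]{Vel15}
Y.~Velner. Robust multidimensional mean-payoff games are undecidable. In
\emph{FoSSaCS}, 2015.

\bibitem[VS85]{VS85}
M.~Y. Vardi and L.~Stockmeyer. Improved upper and lower bounds for modal
logics of programs. In \emph{STOC}, 1985.

\bibitem[Zie98]{Zie98}
W.~Zielonka. Infinite games on finitely coloured graphs with applications to
automata on infinite trees. \emph{Theoret. Comput. Sci.}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
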